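# Local Solution Repair in Finite-Domain Constraint Networks: A Complete Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

After a local move makes a solution infeasible, a solver tries to repair it without reading the whole constraint network. Suppose that some repair involves at most $k$ variables. We ask how many variables must be inspected in order to find a repair, not necessarily a smallest one.

We answer this question for every fixed finite constraint language over a finite domain that contains equality and the constants. Exactly three cases occur. With a near-unanimity polymorphism, the cost is $\Theta(k)$. Without one, but with join-semidistributive polymorphisms, it is at least quadratic and at most polynomial in $k$. For all other languages it is $2^{\Theta(k)}$. In the first two cases, our algorithms are deterministic and run in time polynomial in $k$ and the maximum degree, whatever the size of the network. The lower bounds are unconditional and hold for randomized algorithms on networks of bounded degree.

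**Keywords:** Solution repair – Local search – Constraint propagation – Polymorphisms – Query complexity

## 1 Introduction

Local search solvers evaluate a very large number of moves. An infeasible move is worth repairing only if the cost of doing so is governed by the size of the repair, rather than by the size of the model.

Blaise, Artigues and Benoist [6] describe such a procedure, related to the min-conflicts heuristic [17], which propagates a move through the violated constraints. They prove that it finds a repair whenever one exists, provided that the constraints are binary, biconvex and path-connected. On disjunctions and ternary inequalities it makes random choices, and they name the resulting failures as its main limitation. This leaves a basic question: for which constraints can *some* algorithm guarantee a repair while remaining local?

We settle this question for finite domains, when equality and constants are available. A linear number of inspections suffices exactly for the languages with a near-unanimity polymorphism. A polynomial number suffices exactly for the join-semidistributive languages, which are, informally, those that can simulate neither Horn clauses nor linear equations over a finite field. For all others, exponentially many inspections are needed.

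The main contribution is the polynomial upper bound. In this class a repair need not be forced, and arbitrarily many alternatives may have to be considered at once. The bound rests on a confinement theorem (Theorem 2). It says that if boundedly many variables can always be kept unchanged across each of a constant number of nested layers, then all the variables beyond the last layer can be kept unchanged together.

Measuring an update by the size of the necessary change goes back to bounded incremental computation [18]. The closest model is the mending volume of Melnyk, Suomela and Villani [16], which follows [2]. They show by examples that a small patch can be hard to find, and they study costs as functions of the size of the graph. Parameterized classifications such as [7, 14] allow the whole instance to be read, and do not distinguish polynomial from exponential dependence on $k$. Query complexity has been classified for other tasks, such as testing assignments [8] and testing satisfiability [21]. The join-semidistributive class also appears in the linear Datalog conjecture of Larose and Tesson [15], which we do not use. To our knowledge, no classification of local repair over arbitrary finite domains was known.

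Section 2 defines the problem and states the classification. Sections 3 and 4 give the linear and the polynomial algorithm. Section 5 proves the lower bounds, and Section 6 applies the results to inequalities and disjunctions.

## 2 Local repair: definitions and general classification

Throughout, $A$ is a finite domain with $|A|\ge2$. A *language* $\Gamma$ is a finite set of relations on $A$ that contains equality and all singleton unary relations. Its largest arity is $r$. Hidden constants depend on $\Gamma$ only.

**Definition 1 (Repair).** An instance consists of a network of $\Gamma$-constraints on a finite set $V$ of variables, a current assignment $s\in A^V$, and a set $M\subseteq V$ that meets every constraint violated by $s$. A *repair* is a solution $\sigma$ of the network. Its *size* is $|M\cup\{v:\sigma(v)\ne s(v)\}|$.

A full or partial assignment is *unchanged on* $N$ if it agrees with $s$ wherever it is defined in $N$. We write $\Delta$ for the largest number of constraints containing one variable.

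**Definition 2 (Repair algorithm).** A repair algorithm receives $M$ and an integer $k\ge|M|$. It may *open* any variable. This reveals its current value, the constraints containing it, and the current values of their variables, which are then *seen*. If a repair of size at most $k$ exists, the algorithm must output some repair, as a list of changes. Otherwise it may give up.

**Remark 1.** In [6], a move that raises $X$ to $b$ may be extended but not undone. When $\Gamma$ contains the bound constraints, this is expressed by adding the constraint $X\ge b$ and putting $X$ in $M$. If $k$ is unknown, it can be doubled until a repair is found.

A *polymorphism* of $\Gamma$ is an operation on $A$ that preserves every relation of $\Gamma$ when applied coordinatewise. Let $\mathbf A$ be the algebra on $A$ whose operations are the polymorphisms. It is *idempotent*, meaning that $f(a,\dots,a)=a$, because $\Gamma$ contains the singletons. We write $S\le \mathbf A^V$ if $S$ is a subalgebra, that is, if it is closed under these operations. Solution sets are subalgebras. So is anything obtained from subalgebras by products, intersections, projections and fixing coordinates.

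**Definition 3 (NU and JSD terms).** An operation $f$ of arity at least 3 is a *near-unanimity (NU)* operation if it returns $a$ whenever all its arguments but at most one equal $a$.

Ternary terms $d_0,\dots,d_n$ are *join-semidistributive (JSD) terms* if $d_0$ is the first projection, $d_n$ is the third projection, and for each $i<n$ one of the following holds identically:

- (E) $d_i(a,b,b)=d_{i+1}(a,b,b)$ and $d_i(a,b,a)=d_{i+1}(a,b,a)$;
- (O) $d_i(a,a,b)=d_{i+1}(a,a,b)$.

These are the terms of Hobby and McKenzie [11, Theorem 9.11]. They exist exactly when the variety generated by $\mathbf A$ omits the unary, affine and semilattice types.

**Theorem 1 (Classification).** *Every language $\Gamma$ falls in exactly one of the following cases.*

1. *$\mathbf A$ has an NU operation, of arity $\ell+1$. Then $\ell k$ openings suffice, and $\Omega(k)$ are necessary.*
2. *$\mathbf A$ has JSD terms but no NU operation. Then $k^{O(1)}$ openings suffice, and $\Omega(k^2)$ are necessary.*
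3. *$\mathbf A$ has no JSD terms. Then $2^{O(k)}$ openings suffice, and $2^{\Omega(k)}$ are necessary.*

*The algorithms are deterministic, and in cases 1 and 2 they run in time polynomial in $k$ and $\Delta$. The lower bounds hold for randomized algorithms with success probability $2/3$, even when $\Delta$ and $|M|$ are bounded and $s$ violates only unary constraints.*

Proposition 7 shows that no single exponent covers all of case 2.

The upper bound in case 3 is ordinary branching. Pick a violated constraint, branch on a variable of it that has not yet been changed and on its new value, and open that variable. Exploring to depth $k$ takes $O((r|A|)^k)$ openings.

We use the following published results.

**Fact 1** [10]. Every nonempty subalgebra of a finite power of $\mathbf A$ is a projection of the solution set of a finite $\Gamma$-network.

**Fact 2** [1, 12]. Suppose that $\mathbf A$ has an NU operation of arity $\ell+1$. A tuple belongs to $S\le\mathbf A^X$ as soon as it agrees with some member of $S$ on each set of at most $\ell$ coordinates. Moreover, $\Gamma$-networks can be solved in polynomial time.

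**Fact 3** [4, 5]. Suppose that $\mathbf A$ has JSD terms, so that it has bounded width, and let $W\ge3$. Suppose that a nonempty $\Sigma_X\le\mathbf A^X$ is given for each $X\subseteq V$ with $|X|\le W$, and that $\Sigma_X$ and $\Sigma_Y$ always have the same projection on $X\cap Y$. Then some $\sigma\in A^V$ satisfies $\sigma|_X\in\Sigma_X$ for all such $X$. Moreover, networks whose relations are subalgebras of powers of $\mathbf A$, of bounded arity, can be solved in polynomial time.

**Fact 4** [11, 19, 20]. If $\mathbf A$ has no JSD terms, then some subalgebra of $\mathbf A$ has a quotient that is term equivalent to a two-element set, to a two-element semilattice, or to the idempotent reduct of a nonzero module.

**Fact 5** [3, 13]. Suppose that $\mathbf A$ has directed Jónsson terms $J_1,\dots,J_n$, that is,
$$J_1(a,a,b)=a,\quad J_i(a,b,a)=a,\quad J_i(a,b,b)=J_{i+1}(a,a,b),\quad J_n(a,b,b)=b.$$
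Then, since $\Gamma$ is finite, $\mathbf A$ has an NU operation.

## 3 Repair of near-unanimity constraints

This case is a direct application of the Baker–Pixley theorem (Fact 2).

**Proposition 1.** *If $\mathbf A$ has an NU operation of arity $\ell+1$, some repair algorithm opens at most $\ell k$ variables and runs in time polynomial in $k$ and $\Delta$.*

*Proof.* Open $U=M$. Look for a set $Y$ of at most $\ell$ seen variables outside $U$ such that no solution of the constraints meeting $U$ is unchanged on $Y$. If there is one, open it, add it to $U$, and repeat. Give up if more than $k-|M|$ rounds are required.

Every repair changes a variable in each of these sets $Y$, and the sets are disjoint from one another and from $M$. So the algorithm does not give up if a repair of size at most $k$ exists.

When no such $Y$ remains, apply Fact 2 to the projection of the solution set on the seen variables outside $U$. It shows that the constraints meeting $U$ have a solution that is unchanged outside $U$. All other constraints are satisfied by $s$, so this is a repair. ∎

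## 4 Repair of join-semidistributive constraints

In this section, $\mathbf A$ has JSD terms. We first state the confinement theorem and derive the algorithm from it. We then establish the algebraic properties that we need, and finally prove the theorem.

### 4.1 Repair mechanism

**Definition 4 (Gap and chain).** Let $S\le\mathbf A^V$ and $P\subseteq Q\subseteq V$. The pair $(P,Q)$ is an *$m$-gap* of $S$ if the following holds for all $\sigma\in S$, $X\subseteq P$ and $Y\subseteq V\setminus Q$ with $|X|+|Y|\le m$: some member of $S$ agrees with $\sigma$ on $X$ and is unchanged on $Y$.

An *$(m,L)$-chain* from $P$ to $Q$ is a sequence $P=V_0\subseteq\dots\subseteq V_L=Q$ in which consecutive sets form $m$-gaps.

A gap remains a gap when $P$ shrinks, $Q$ grows or $m$ decreases.

**Theorem 2 (Confinement).** *Suppose that $\mathbf A$ has JSD terms. For every $W\ge3$ there are $m$ and $L$, depending only on $\mathbf A$ and $W$, with the following property. If a nonempty $S\le\mathbf A^V$ has an $(m,L)$-chain ending at $Q$, then there is an assignment that is unchanged outside $Q$ and agrees with some member of $S$ on each set of at most $W$ variables.*

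Take $W=\max(3,r)$ and the corresponding $m$ and $L$. The algorithm grows sets $V_0\subseteq\dots\subseteq V_L$ until they form a chain.

A *record* is a pair $(j,\alpha)$, where $j<L$ and $\alpha$ assigns values to at most $m$ variables of $V_j$. Each record has a counter $c(j,\alpha)$, initially zero. The partial assignment $\alpha$ is *discarded* once one of its counters exceeds $k$.

The *working network* contains the constraints meeting $V_L$. It also contains one learned constraint for each $X\subseteq V_L$ with $|X|\le m$: the values on $X$ must lie in the subalgebra of $\mathbf A^X$ generated by the assignments of $X$ that are not discarded.

**Algorithm 1.** Layered repair

```
V_0, ..., V_L ← M; open M
while there are a record (j, α) with α not discarded, and a set Y
      of at most m seen variables outside V_{j+1}, such that
      no solution of the working network extends α
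      and is unchanged on Y do
    c(j, α) ← c(j, α) + 1
    add Y to V_{j+1}, ..., V_L; open Y
end while
solve the original constraints meeting V_L,
      with all variables outside V_L fixed to their values in s
return the changes, or give up if there is no solution
```

The set $Y$ may be empty. The final step does not use the learned constraints.

**Proposition 2.** *Algorithm 1 is a repair algorithm. It opens $k^{O(1)}$ variables and runs in time polynomial in $k$ and $\Delta$.*

*Proof.* Each record is selected at most $k+1$ times. Hence $|V_0|\le k$ and
$$|V_{j+1}|\le |V_j|+m(k+1)\,(1+|A|\,|V_j|)^m .$$
As $m$ and $L$ are constants, both $|V_L|$ and the number of iterations are $k^{O(1)}$. At most $(1+r\Delta)|V_L|$ variables are seen, so Fact 3 gives the running time.

Let $\sigma^*$ be a repair of size at most $k$. We show by induction on time that no restriction of $\sigma^*$ is discarded, so that $\sigma^*$ solves the working network. Suppose that a record $(j,\alpha)$ is selected, where $\alpha$ is a restriction of $\sigma^*$. Then $\sigma^*$ changes a variable of $Y$, and this variable enters $V_{j+1}$ at that iteration. This can happen at most $k$ times, so $c(j,\alpha)\le k$.

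Let $S\le\mathbf A^V$ be the solution set of the final working network, in which unseen variables are unconstrained. It contains $\sigma^*$. Take $\sigma\in S$, $X\subseteq V_j$ and $Y\subseteq V\setminus V_{j+1}$ with $|X|+|Y|\le m$. By the learned constraint, $\sigma|_X=f(\alpha_1,\dots,\alpha_q)$ for a term $f$ and assignments $\alpha_i$ that are not discarded. Since the loop has stopped, each $\alpha_i$ extends to some $\sigma_i\in S$ that is unchanged on $Y$. Then $f(\sigma_1,\dots,\sigma_q)\in S$ agrees with $\sigma$ on $X$, and by idempotence it is unchanged on $Y$.

Thus $V_0,\dots,V_L$ is an $(m,L)$-chain. The assignment given by Theorem 2 satisfies the original constraints meeting $V_L$, as their arity is at most $W$. The final step therefore succeeds, and its result is a repair because $M\subseteq V_L$. ∎

**Remark 2.** Suppose that the whole network is known and has a solution at Hamming distance $d$ from an arbitrary assignment $s$. Run the algorithm for $k=1,2,\dots$, starting from empty sets $V_j$ and including all original constraints both in the working network and in the final step. The same proof shows that it finds, in polynomial time, a solution at distance $(d+2)^{O(1)}$ from $s$.

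### 4.2 Properties of join-semidistributive algebras

**Definition 5 (Fork).** A *fork* in an algebra $C$ consists of $B\le C$, $R\le C^3$, $x\in B$ and $y\in C\setminus B$ such that

- $R$ contains $(x,x,x)$, $(y,y,x)$ and $(y,x,y)$;
- if $(a,b,c)\in R$ and $b,c\in B$, then $a\in B$.

A change that enters a fork through its first coordinate can leave through either of the other two, but it cannot disappear.

**Lemma 1.** *A finite idempotent algebra with JSD terms has no fork.*

*Proof.* Take a counterexample with $|C|$ minimal, and then with $|B|$ minimal. Subalgebras and quotients inherit JSD terms. We may assume that $R$ is generated by the three given triples, so that
$$R=\{(t(x,y,y),\,t(x,y,x),\,t(x,x,y)) : t\text{ a ternary term}\}.\tag{1}$$
In particular, $R$ is symmetric in its last two coordinates.

By minimality, $x$ and $y$ generate $C$. Hence $(a,a,x)$ and $(a,x,a)$ lie in $R$ for all $a$, and any element outside $B$ can play the role of $y$. Minimality now gives two properties.

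- (a) A subalgebra containing $x$ is contained in $B$ or is equal to $C$.
- (b) If $B$ is a union of classes of a congruence, that congruence is equality.

The triples $(d_i(y,y,x),d_i(y,x,x),d_i(x,y,x))$ lie in $R$. Their first entry is $y$ for $i=0$ and $x$ for $i=n$. At a step where it becomes $x$, identity (O) fails, so (E) holds and the other two entries stay the same. This gives a third property.

- (c) There are $a^*\ne x$, $b^*$ and $c^*$ such that $(x,b^*,c^*)$ and $(a^*,b^*,c^*)$ lie in $R$.

*1. We have $|C|>2$.* Otherwise write $x=0$ and $y=a^*=1$. Then $(1,0,0)\notin R$, so $(b^*,c^*)\ne(0,0)$. Choose $t$ giving the triple $(0,b^*,c^*)$ in (1). The operation $q(a,b)=t(0,a,b)$ preserves $R$, because $(0,0,0)\in R$.

If $(b^*,c^*)=(1,0)$, then $q(a,q(a,b))=a\wedge b$, and $(1,1,0)\wedge(1,0,1)=(1,0,0)$. The case $(0,1)$ is symmetric. If $(b^*,c^*)=(1,1)$, then $q$ is addition modulo 2, and the triples $(1,1,0),(1,0,1),(1,1,1)$ of $R$ sum to $(1,0,0)$. Each case is a contradiction.

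*2. We have $B=\{x\}$.* Write $a\to b$ if $(a,b,c)\in R$ for some $c\in B$. This relation is a reflexive subalgebra of $C^2$, and hence so is its transitive closure $\preceq$. The set $B$ is downward closed, so (b) shows that $\preceq$ is a partial order.

Let $y$ be any maximal element outside $B$. Consider the undirected graph $G_y=\{(b,c):(y,b,c)\in R\}$, in which loops are allowed. It contains the edge $xy$, so by (a) it has no isolated vertex. A neighbor $b$ of an element of $B$ satisfies $y\preceq b$, and thus $b=y$. The neighborhood of $y$ is therefore a subalgebra containing $B$. By (a), it is $B$ or $C$.

Suppose that it is $B$. The transitive closure of "having a common neighbor" is then a congruence with $B$ as a class. By (b), $B=\{x\}$.

Suppose that it is $C$, in which case we call $y$ *full*. Then $(y,y,y)\in R$, and hence $(a,a,a)\in R$ for all $a$. Let $z$ be a minimal element of $B$. If $(a,z,z)\in R$, then $a\preceq z$, so $a=z$. Therefore $(\{z\},R,z,y)$ is a fork, and the minimality of $|B|$ again gives $B=\{x\}$.

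*3. The order $\preceq$ is equality.* By (a), the subalgebra $\{a:x\preceq a\}$ is $\{x\}$ or $C$. If it is $C$, then (a) gives $\{a:a\preceq y\}=C$ for every $y\neq x$, which forces $|C|=2$. So $x$ is comparable to no other element. The equivalence generated by $\preceq$ is then a congruence with class $\{x\}$, and it is equality by (b).

*4. Conclusion.* By step 3, $(a,b,x)\in R$ implies $a=b$, and so does $(a,x,b)\in R$. Hence $b^*\ne x$ and $c^*\ne x$. The subalgebra $\{a:(a,b^*,c^*)\in R\}$ contains $x$ and $a^*$, so it is $C$. In particular $(b^*,b^*,c^*)\in R$, which shows that $b^*$ is full.

It follows that $(a,a,a)\in R$ for all $a$, so every $y\ne x$ is full. The subalgebra
$$\{(a,c):(a,a,c)\in R\text{ and }(c,c,a)\in R\}$$
is then a congruence with classes $\{x\}$ and $C\setminus\{x\}$. By (b), $|C|=2$, contradicting step 1. ∎

In the next two lemmas, it is important that $B$ need not be a subalgebra.

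**Lemma 2.** *Let $C$ be a finite idempotent algebra with JSD terms, let $B\subseteq C$, and let $x\in B$ and $y\notin B$. Some term $t$ satisfies $t(x,y,y)\notin B$, $t(x,y,x)\in B$ and $t(x,x,y)\in B$.*

*Proof.* Suppose not, and define $R$ by (1). Put $B_0=\{x\}$ and
$$B_{j+1}=\{a:(a,b,c)\in R\text{ for some }b,c\in B_j\}.$$
These sets form an increasing sequence of subalgebras contained in $B$. Their union, together with $R$, $x$ and $y$, is a fork. ∎

The next lemma provides terms that push a tuple into $B$ as soon as one argument is unchanged on a given set. Its use is inspired by the absorption technique of Barto and Kozik [5], and the minimal choice in its proof by tame congruence theory [11]. A term applied to sets denotes the set of all its values. The notation "$;K$" means that all arguments after the semicolon range independently over $K$.

**Lemma 3.** *Let $X'\subseteq X\subseteq V$. For $\alpha\in A^X$, let $\alpha^\circ$ be obtained by resetting the coordinates in $X'$ to their values in $s$. Let $E\le\mathbf A^X$ be closed under $\alpha\mapsto\alpha^\circ$, let $K=\{\alpha\in E:\alpha=\alpha^\circ\}$, and let $B$ be a set with $K\subseteq B\subsetneq E$. For every $n\ge1$ there is a term $T(z_1,\dots,z_n;\bar u)$ such that*
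$$T(E,\dots,E;K)\not\subseteq B\qquad\text{and}\qquad T(E,\dots,E,K,E,\dots,E;K)\subseteq B,$$
*whichever of the first $n$ arguments is restricted to $K$.*

*Proof.* Note that $K$ is a subalgebra. For $n=1$, take $T=z_1$.

*The case $n=2$.* Let $B^-$ be the set of $c\in E$ such that $f(c;K)\subseteq B$ for every term $f(z;\bar u)$. Then $K\subseteq B^-\subseteq B$. A term that works for $B^-$, composed with a suitable $f$, works for $B$. We may therefore assume that
$$f(B;K)\subseteq B\quad\text{for every term }f.\tag{2}$$

For a term $f(z;\bar u)$, put $g_f(u,z)=f(z;u,\dots,u)$. Let $\mu(f)$ be the number of binary operations on $A$ of the form $p(u,g_f(u,z))$, where $p$ is a term. Choose $f$ with $f(E;K)\not\subseteq B$ and with $\mu(f)$ minimal. Pick $y=f(\beta;\bar\kappa)\notin B$, with $\beta\in E$ and $\bar\kappa$ in $K$, and put $x=y^\circ\in K$. Take $t$ from Lemma 2 and define
$$T(z_1,z_2;u_0,\bar u)=t\big(u_0,\,f(z_1;\bar u),\,f(z_2;\bar u)\big).$$
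Then $T(\beta,\beta;x,\bar\kappa)=t(x,y,y)\notin B$.

Let $f'(z;u',u_0,\bar u)=T(z,u';u_0,\bar u)$. Since $g_{f'}=t(u,g_f,u)$, every operation counted by $\mu(f')$ is counted by $\mu(f)$. Suppose that the two numbers are equal. Then $g_f=p(u,t(u,g_f,u))$ for some term $p$, and this implies
$$y=p(x,t(x,y,x)).$$
Indeed, at $v\in X'$ we have $x(v)=s(v)$ and $y(v)=g_f(s(v),\beta(v))$. At $v\notin X'$ we have $x(v)=y(v)$, and idempotence applies. But $t(x,y,x)\in B$, so (2) gives $y\in B$, a contradiction.

Hence $\mu(f')<\mu(f)$, and minimality gives $T(E,K;K)=f'(E;K)\subseteq B$. In the same way, $T(K,E;K)\subseteq B$.

*From $n$ to $n+1$.* Let $T_n$ work for $B$, and put
$$B'=\{c\in E:T_n(E,\dots,E,c;K)\subseteq B\}.$$
Then $K\subseteq B'\subsetneq E$. Let $T_2$ work for $B'$. The term $T_n(z_1,\dots,z_{n-1},T_2(z_n,z_{n+1};\bar u');\bar u)$ has both required properties. ∎

### 4.3 Proof of the confinement theorem

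Fix $W$. For $N\subseteq V$, let $S^N$ be the subalgebra of the members of $S$ that are unchanged on $N$.

**Lemma 4.** *If $S$ has an $(m+W,(W+1)L)$-chain from $P$ to $Q$ and $|N|\le W$, then $S^N$ has an $(m,L)$-chain from $P$ to $Q$.*

*Proof.* Split the chain into $L$ blocks of $W+1$ consecutive gaps. Each block has a gap $(V_{j-1},V_j)$ such that $V_j\setminus V_{j-1}$ misses $N$. This is an $m$-gap of $S^N$: in Definition 4, add $N\cap V_{j-1}$ to $X$ and $N\setminus V_j$ to $Y$. The endpoints of the block then form an $m$-gap of $S^N$ as well. ∎

**Definition 6 (Position and strategy).** Given $S$ and $Q$, the *positions* on $X\subseteq V$ are the elements of the subalgebra
$$S_X=\{\sigma|_X:\sigma\in S\text{ is unchanged on }X\setminus Q\}.$$
A position on $Y$ *answers* a position on $X$ if they agree on $X\cap Y$. A *strategy* on a family $\mathcal X$ of sets of variables consists of nonempty sets $\Sigma_X\subseteq S_X$, for $X\in\mathcal X$, such that every member of every $\Sigma_X$ has an answer in every $\Sigma_Y$.

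This is the usual pebble-game form of local consistency. Applying a term to strategies, set by set, gives a strategy. Unions of strategies are also strategies. So if a strategy exists, there is a largest one, and it consists of subalgebras.

We will use the following observation several times.

> (∗) Suppose that $(P',Q)$ is a $W$-gap, $|Y|\le W$ and $Y\cap Q\subseteq P'$. For $\sigma\in S$, let $\sigma^Y$ equal $\sigma$ on $Y\cap Q$ and $s$ on $Y\setminus Q$. Then $\sigma^Y\in S_Y$, and it answers every position that is a restriction of $\sigma$.

The last definition provides a measure of progress that does not depend on the network.

**Definition 7 (Scheme).** A *scheme* $\mathcal T$ is a set of terms in two kinds of variables, $z_1,z_2,\dots$ and $u_1,u_2,\dots$. It must contain every $u_j$, and be closed under the operations of $\mathbf A$ and under renaming variables within each kind.

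For nonempty subalgebras $K\le F\le\mathbf A^j$, let $\mathcal T(F,K)$ be the set of values of these terms when the $z$'s range over $F$ and the $u$'s over $K$. It is a subalgebra between $K$ and $F$. The *rank* of $\mathcal T$ is the sum of $|\mathcal T(F,K)|$ over all such pairs with $1\le j\le W$.

Ranks are positive integers. The scheme of all terms satisfies $\mathcal T(F,K)=F$, and we denote its rank by $\rho-1$. The number $\rho$ depends only on $\mathbf A$ and $W$.

**Proposition 3.** *For each $w\ge0$ there are $m_w\ge W$ and $L_w\ge1$, depending only on $\mathbf A$, $W$ and $w$, with the following property. Let a nonempty $S\le\mathbf A^V$ have an $(m_w,L_w)$-chain from $P$ to $Q$. Let $\mathcal X$ be a family of sets of size at most $W$, each with at most $w$ elements in $Q\setminus P$. Then there is a strategy $\Sigma$ on $\mathcal X$ such that $\Sigma_X=S_X$ whenever $X$ misses $Q\setminus P$.*

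*Proof.* We use induction on $w$. For $w=0$, take $m_0=W$, $L_0=1$ and $\Sigma_X=S_X$, and apply (∗).

Let $w\ge1$. We may assume that $\mathcal X$ is closed under subsets. Put
$$m_w=m_{w-1}+W,\qquad L_w=(\rho+1)\big((W+1)L_{w-1}+1\big).$$
Split the chain as
$$P=P_0\subseteq Q_0\subseteq P_1\subseteq Q_1\subseteq\dots\subseteq P_\rho\subseteq Q_\rho\subseteq P_{\rho+1}=Q,$$
with $(W+1)L_{w-1}$ gaps from $P_i$ to $Q_i$ and one gap from $Q_i$ to $P_{i+1}$. By Lemma 4, the induction hypothesis applies between $P_i$ and $Q_i$ to every nonempty $S^N$ with $|N|\le W$, and in particular to $S=S^\emptyset$.

Let $Z_i=Q_i\setminus P_i$ be the $i$-th *zone*. Call $X\in\mathcal X$

- *$i$-shallow* if $X\cap Q\subseteq Q_i$;
- *$i$-critical* if $|X\cap Z_i|=w$.

An $i$-critical set satisfies $X\cap(Q\setminus P)\subseteq Z_i$. It is therefore $i$-shallow, and it is critical for no other index.

The induction hypothesis handles each zone except at its critical sets. We will pass the problem at those sets on to the next zone, and lower the rank of a scheme each time we do so.

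*1. A first strategy.* Let $\mathcal Y$ consist of the sets of $\mathcal X$ that are not $0$-critical. The induction hypothesis for $S$, between $P_0$ and $Q_0$, gives a strategy $\Lambda$ on $\mathcal Y$. Its positions are unchanged outside $Q_0$, so they are also positions with respect to $Q$. If $X$ is $i$-critical with $i\ge1$, then $X$ misses $Z_0$, and so
$$\Lambda_X=K_X,\qquad\text{where }K_X=\{\alpha\in S_X:\alpha\text{ is unchanged on }X\setminus P\}.$$
Let $D$ be the largest strategy on $\mathcal Y$. Each $D_X$ is a subalgebra containing $\Lambda_X$.

For $i\ge1$, define an *$i$-strategy* as a strategy on $\mathcal Y$, except that positions on $i$-critical sets are not required to have answers. Applying a term to $i$-strategies gives an $i$-strategy, and $\Lambda$ is an $i$-strategy for every $i$. Moreover:

> (∗∗) If an $i$-strategy $\Sigma$ satisfies $\Sigma_Y\subseteq D_Y$ for all $i$-critical $Y$, then $\Sigma_X\subseteq D_X$ for all $X\in\mathcal Y$.

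Indeed, $\Sigma\cup D$ is then a strategy.

*2. Let $1\le i\le\rho$ and $N\subseteq Z_i$ with $|N|\le W$. There is an $i$-strategy $\Theta^{i,N}$ whose positions are all unchanged on $N$, and such that $\Theta^{i,N}_X=S_X$ for every $(i-1)$-shallow $X\in\mathcal Y$.*

The pair $(Q_{i-1},P_i)$ is a $2W$-gap, so $S^N$ is nonempty. Let $X$ be $(i-1)$-shallow. Applying this gap to the sets $X\cap Q_{i-1}$ and $(X\setminus Q)\cup N$ shows that every position on $X$ extends to a member of $S^N$.

Apply the induction hypothesis to $S^N$, between $P_i$ and $Q_i$, on the sets of $\mathcal Y$ that are not $i$-critical. This defines $\Theta^{i,N}$ on those sets. An $(i-1)$-shallow set $X$ misses $Z_i$ and satisfies $X\setminus Q_i=X\setminus Q$, so $\Theta^{i,N}_X=S_X$. For $i$-critical $Y$, put $\Theta^{i,N}_Y=\{\sigma^Y:\sigma\in S^N\}$. By (∗), this supplies the remaining answers.

*3. Let $1\le i\le\rho$, let $X$ be $i$-critical, and let $\mathcal T$ be a scheme of rank at most $\rho-i$. Then $\mathcal T(S_X,K_X)\subseteq D_X$.*

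We use downward induction on $i$. For $i=\rho$ there is no such scheme. Let $i<\rho$, put $E=\mathcal T(S_X,K_X)$, and suppose that $E\not\subseteq D_X$.

Since $(P,Q_0)$ is a $W$-gap and $X$ misses $Z_0$, resetting the coordinates in $X\setminus P$ maps $S_X$ into $K_X\subseteq E$. So Lemma 3 applies with $X'=X\setminus P$, $K=K_X$ and $B=E\cap D_X$. Let $N_1,\dots,N_n$ list all subsets of $Z_{i+1}$ of size at most $W$. For this $n$ we obtain a term $T$, elements $y_1,\dots,y_n\in E$ and a tuple $\bar\kappa$ in $K_X$ such that
$$T(y_1,\dots,y_n;\bar\kappa)\notin D_X,\qquad T(E,\dots,K_X,\dots,E;K_X)\subseteq D_X.\tag{3}$$

Let $\mathcal T'\subseteq\mathcal T$ be the smallest scheme containing all terms $T(e_1,\dots,e_n;\bar u)$ in which every $e_l$ belongs to $\mathcal T$ and at least one $e_l$ is a $u$-variable. For any pair $K\le F$, with $E'=\mathcal T(F,K)$, the subalgebra $\mathcal T'(F,K)$ is generated by $K$ and the $n$ sets $T(E',\dots,K,\dots,E';K)$. By (3),
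$$\mathcal T'(S_X,K_X)\subseteq E\cap D_X\subsetneq E.$$
Thus $\mathcal T'$ has smaller rank than $\mathcal T$. By the downward induction,
$$\mathcal T'(S_Y,K_Y)\subseteq D_Y\quad\text{for every }(i+1)\text{-critical }Y.\tag{4}$$

Write $y_l=e_l(\bar\beta_l;\bar\kappa_l)$, with $e_l\in\mathcal T$, $\bar\beta_l$ in $S_X$ and $\bar\kappa_l$ in $K_X$. In $e_l$, substitute $\Theta^{i+1,N_l}$ for each $z$-variable and $\Lambda$ for each $u$-variable. The result is an $(i+1)$-strategy $\Sigma^l$ with the following properties:

- $y_l\in\Sigma^l_X$, because $X$ is $i$-shallow;
- $\Sigma^l_Y\subseteq\mathcal T(S_Y,K_Y)$ for every $(i+1)$-critical $Y$;
- $\Sigma^l_Y\subseteq K_Y$ if in addition $Y\cap Z_{i+1}=N_l$, because then $\Theta^{i+1,N_l}_Y\subseteq K_Y$.

Now let $\Sigma=T(\Sigma^1,\dots,\Sigma^n;\Lambda,\dots,\Lambda)$. Every $(i+1)$-critical $Y$ has $Y\cap Z_{i+1}=N_l$ for some $l$. Hence $\Sigma_Y\subseteq\mathcal T'(S_Y,K_Y)$, which lies in $D_Y$ by (4). By (∗∗), $\Sigma_X\subseteq D_X$. But $T(y_1,\dots,y_n;\bar\kappa)\in\Sigma_X$, which contradicts (3).

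The number $n$ and the term $T$ depend on $V$. This is harmless, since only the rank bounds the number of zones.

*4. Conclusion.* Apply step 3 with $i=1$ and the scheme of all terms. It gives $D_X=S_X$ for every $1$-critical $X$. By (∗∗), the $1$-strategy $\Theta^{1,\emptyset}$ is contained in $D$. So $D_X=S_X$ for every $0$-shallow $X\in\mathcal Y$.

Put $\Sigma_X=D_X$ for $X\in\mathcal Y$, and $\Sigma_X=S_X$ for $0$-critical $X$. Then $\Sigma_X=S_X$ for all $0$-shallow sets, which include the sets missing $Q\setminus P$. These $S_X$ are nonempty by (∗).

Let $\alpha\in\Sigma_X$ and $Y\in\mathcal X$. If $Y$ is $0$-shallow, (∗) provides an answer. Otherwise $Y\in\mathcal Y$. If also $X\in\mathcal Y$, then $D$ provides an answer. If instead $X$ is $0$-critical, then $X\cap Y$ is a $0$-shallow member of $\mathcal Y$. So $\alpha|_{X\cap Y}\in D_{X\cap Y}$, and its answer in $D_Y$ answers $\alpha$. ∎

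*Proof of Theorem 2.* Take $m=m_W$ and $L=L_W$. By Proposition 3, there is a strategy on the family of all sets of at most $W$ variables. Apply Fact 3 to the largest such strategy. ∎

## 5 Lower bounds on local repair

In each construction, the instance is drawn at random, so we may fix the random choices of the algorithm. To *pin* a variable means to impose a singleton constraint on it.

A *node* is a tuple of $p$ variables. Suppose that $R\le(\mathbf A^p)^3$ contains $(x,x,x)$, $(y,y,x)$ and $(y,x,y)$. By Fact 1, we can impose $R$ on three nodes through a gadget of constant size with private auxiliary variables. Fix an extension of each of the three triples to these variables. The current assignment will give the value $x$ to every node, and use the fixed extension in every gadget. Only one node, forming $M$, will be pinned to $y$.

**Proposition 4.** *If $\mathbf A$ has no JSD terms, every algorithm opening at most $q$ variables has worst-case success probability at most $(q+1)2^{-\Omega(k)}$.*

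*Proof.* Let $\varphi:C\to G$ be the quotient map given by Fact 4, where $C\le\mathbf A$. In each of the three cases, $G$ carries an operation $+$ that has a neutral element $0$ and whose graph is a subalgebra of $G^3$. This is the addition of the module, the semilattice operation, or either semilattice operation on the two-element set. Put
$$B=\varphi^{-1}(0),\qquad R=\{(a,b,c)\in C^3:\varphi(a)=\varphi(b)+\varphi(c)\}.$$
With any $x\in B$ and $y\in C\setminus B$, this is a fork.

Take a complete binary tree of depth $h$, and impose $R$ on each internal node and its two children. Pin the root to $y$. Pin all the leaves to $x$, except for one uniformly random *free* leaf. Giving the value $y$ to the path from the root to the free leaf yields a repair of size $O(h)$.

Every repair changes the free leaf, since otherwise membership in $B$ would propagate up to the root. No repair changes another leaf.

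Run the algorithm for at most $q$ openings on the network in which all leaves are pinned. The actual run is identical unless the free leaf is among the variables opened. The output of this reference run, if any, is correct for at most one free leaf. The success probability is therefore at most $(q+1)/2^h$. ∎

Hidden patches are also the source of the separations in [16]. The next argument relies on Barto's theorem (Fact 5), which was used to obtain hardness of approximation in [9].

**Proposition 5.** *If $\mathbf A$ has no NU operation, $\Omega(k^2)$ openings are necessary.*

*Proof.* Let $x,y\in A^{A^2}$ be the two binary projections, and define $R$ by (1). Take nodes $a_0,\dots,a_n$, and $n$ *legs*, each a path of $n$ nodes joined by equalities. Impose $R$ on $a_{i-1}$, $a_i$ and the first node of leg $i$. Pin $a_0$ to $y$ and $a_n$ to $x$.

In each leg, independently, pin a uniformly random node to $x$. Then remove the pin of one uniformly random leg $I$. Giving the value $y$ to $a_0,\dots,a_{I-1}$ and to leg $I$ yields a repair of size $O(n)$.

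Suppose that a solution gives the value $x$ to every leg. By (1), there are terms $t_i$ with
$$t_i(x,y,y)=a_{i-1},\qquad t_i(x,y,x)=a_i,\qquad t_i(x,x,y)=x,$$
where $a_i$ now denotes the value of the node. Then $J_i(a,b,c)=t_{n+1-i}(a,c,b)$ are directed Jónsson terms, contrary to Fact 5. So every repair changes leg $I$ and no other leg.

Run the algorithm for at most $q$ openings with all $n$ pins present. In any given leg, the pin is among the first $\lfloor n/10\rfloor$ distinct nodes inspected with probability at most $1/10$. More nodes than that are inspected in at most $10q/n$ legs. So the pin of leg $I$ is found with probability at most $1/10+10q/n^2$.

If it is not found, the actual run is identical to this reference run, whose output is correct for at most one value of $I$. The success probability is thus at most $1/10+10q/n^2+1/n$, which forces $q=\Omega(n^2)$. ∎

**Proposition 6.** *For every language, $\Omega(k)$ openings are necessary.*

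*Proof.* Take a path of $k$ equalities, with current value $x$ everywhere. Pin its first variable to some $y\ne x$ and its last variable to $x$, and delete one equality at random. The unique repair has size at most $k$ and identifies the deleted equality. Each opening inspects at most two candidates, so the success probability is at most $(2q+1)/k$. ∎

Propositions 1 and 4 show that cases 1 and 3 of Theorem 1 are disjoint. Together with Propositions 2, 5 and 6 and the branching algorithm, they prove Theorem 1.

**Proposition 7.** *For every $d\ge2$, some language in case 2 requires $\Omega(k^d)$ openings.*

*Proof.* Let $A=\{1,\dots,d+1\}\times\{0,1\}$, ordered lexicographically, and call $\{i\}\times\{0,1\}$ *level* $i$. Besides equality and the singletons, take the relations
$$R_i=\{((i,a),(i,b),(i+1,c)):a\le b\vee c\},\qquad 1\le i\le d.$$

A list $(f_1,\dots,f_{d+1})$ of lattice terms in $u,v,z$ defines a ternary operation on $A$: apply $f_i$ if all three arguments are in level $i$, and apply $f_1$ if their levels differ. This operation preserves $R_i$ if $f_{i+1}=u\vee v\vee z$. It also does so if $f_i$ is a join of variables and $f_i\le f_{i+1}$.

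Start with all entries equal to $u$. Replace them all by $u\vee v$, which is a step of type (O), and then by $u\vee v\vee z$, a step of type (E). Next, for $i=1,\dots,d+1$ in turn, replace entry $i$ by $z\vee(u\wedge v)$, a step of type (O), and then by $z$, a step of type (E). All these lists define polymorphisms, so the language has JSD terms.

A *comb* of level $i$ consists of the constraints $R_i(a_{j-1},a_j,c_j)$ for $1\le j\le n$, with $a_n$ pinned to $(i,0)$. Start from one comb of level 1, with $a_0$ pinned to $(1,1)$. For $i<d$, make each $c_j$ of each comb of level $i$ the first variable of a new comb of level $i+1$. All current values have second coordinate $0$.

There are $n^d$ leaves, in level $d+1$. Pin all of them but one to $(d+1,0)$. There is a repair of size $O(dn)$, and every repair changes the free leaf. As in Proposition 4, $\Omega(n^d)$ openings are needed. By Proposition 1, the language has no NU polymorphism. ∎

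## 6 Repair of linear inequalities and disjunctions

We return to the kinds of constraints studied in [6], on a fixed integer interval and with equality and constants added.

**Example 1 (Precedences and capacities).** Let $r\ge2$. Consider precedences $X+c\le Y$, bounds, and inequalities $\sum a_iX_i\le c$ with nonnegative coefficients on at most $r$ variables. Let $f$ return the second smallest of $r+1$ arguments. This is an NU operation, and it preserves precedences and bounds.

Among $r+1$ tuples, at most one lies strictly below the result of $f$ in any given coordinate. Hence one tuple dominates the result in all $r$ coordinates, and $f$ preserves the inequalities too. Thus $rk$ openings guarantee a repair, even though these constraints can have several minimal repairs. For $r=2$, the operation is the median, which commutes with reversing the order. So $2k$ openings suffice for arbitrary binary linear inequalities.

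**Example 2 (Ternary inequalities with mixed signs).** On $\{0,1\}$, the inequality $X+Z\le Y+1$, read in the order $(Y,X,Z)$, is a fork with $B=\{1\}$, $x=1$ and $y=0$. By Lemma 1, every language containing it is in case 3. This constraint is a Horn clause, so local repair can require exponentially many openings even when the whole network is solvable in polynomial time.

**Example 3 (Disjunctive resources).** For tasks of unit duration with start times in $\{0,1,2\}$, the non-overlap constraint is $X\ne Y$. Its only idempotent polymorphisms are the projections, so this is again case 3. Property 4 of [6] gives randomized repair a positive probability of success on disjunctions. Proposition 4 shows that, in the worst case, this probability is exponentially small in $k$ for every procedure that opens $k^{O(1)}$ variables.

## 7 Conclusion

For a fixed finite-domain language with equality and constants, the cost of local repair is linear, polynomial but at least quadratic, or exponential in the size of a smallest repair. The polymorphisms of the language determine which case occurs. Guaranteed local repair thus extends well beyond constraints with forced repairs. Outside the join-semidistributive class, on the other hand, no better choice of repairs can remove worst-case failures without exponentially many inspections.

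The exponent obtained for Algorithm 1 is very large, and we make no claim about its practical performance. Determining the optimal exponent of each language remains open, as does a classification over infinite numeric domains.

## References

[1] Baker, K., Pixley, A.: Polynomial interpolation and the Chinese remainder theorem for algebraic systems. Math. Z. **143** (1975)

[2] Balliu, A., Hirvonen, J., Melnyk, D., Olivetti, D., Rybicki, J., Suomela, J.: Local mending. In: SIROCCO (2022)

[3] Barto, L.: Finitely related algebras in congruence distributive varieties have near unanimity terms. Canad. J. Math. **65** (2013)

[4] Barto, L.: The collapse of the bounded width hierarchy. J. Logic Comput. **26** (2016)

[5] Barto, L., Kozik, M.: Constraint satisfaction problems solvable by local consistency methods. J. ACM **61** (2014)

[6] Blaise, L., Artigues, C., Benoist, T.: Solution repair by inequality network propagation in LocalSolver. In: PPSN (2020)

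[7] Bulatov, A., Marx, D.: Constraint satisfaction parameterized by solution size. SIAM J. Comput. **43** (2014)

[8] Chen, H., Valeriote, M., Yoshida, Y.: Testing assignments to constraint satisfaction problems. arXiv:1608.03017 (2016)

[9] Dalmau, V., Krokhin, A., Manokaran, R.: Towards a characterization of constant-factor approximable finite-valued CSPs. arXiv:1610.01019 (2016)

[10] Geiger, D.: Closed systems of functions and predicates. Pacific J. Math. **27** (1968)

[11] Hobby, D., McKenzie, R.: The Structure of Finite Algebras. Contemporary Mathematics **76**, AMS (1988)

[12] Jeavons, P., Cohen, D., Cooper, M.: Constraints, consistency and closure. Artificial Intelligence **101** (1998)

[13] Kazda, A., Kozik, M., McKenzie, R., Moore, M.: Absorption and directed Jónsson terms. arXiv:1502.01072 (2015)

[14] Krokhin, A., Marx, D.: On the hardness of losing weight. ACM Trans. Algorithms **8** (2012)

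[15] Larose, B., Tesson, P.: Universal algebra and hardness results for constraint satisfaction problems. Theoret. Comput. Sci. **410** (2009)

[16] Melnyk, D., Suomela, J., Villani, N.: Mending partial solutions with few changes. arXiv:2209.05363 (2022)

[17] Minton, S., Johnston, M., Philips, A., Laird, P.: Minimizing conflicts: a heuristic repair method for constraint satisfaction and scheduling problems. Artificial Intelligence **58** (1992)

[18] Ramalingam, G., Reps, T.: On the computational complexity of dynamic graph problems. Theoret. Comput. Sci. **158** (1996)

[19] Szendrei, Á.: A survey on strictly simple algebras and minimal varieties. In: Universal Algebra and Quasigroup Theory. Heldermann (1992)

[20] Valeriote, M.: A subalgebra intersection property for congruence distributive varieties. Canad. J. Math. **61** (2009)

[21] Yoshida, Y.: Bounded-width CSPs are testable with sublinear queries in the bounded-degree model. arXiv:2612.05371 (2026)
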